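\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Ass}{Assumption}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\db}{\overline{\delta}}

\begin{document}

\title{An Elementary Proof of Fixed-Time Convergence for a Multivariable Quadrotor Disturbance Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given that the multivariable disturbance observer of Xu \emph{et al.} converges in fixed time when the derivative of the disturbance is bounded in norm by $\db$. The internal gains are arbitrary positive numbers, the degree $d_\infty\in(0,1)$ is arbitrary, and the two outer gains need only satisfy $L_1k_1\ge2\sqrt{\db}$ and $L_2k_2>\db$. First, a classical energy function with a shifted potential is shown to be nonincreasing. Then, the inner product of the two errors is divided by this energy. One differentiation of the quotient gives a closed-form, though conservative, bound on the convergence time. No homogeneity theory or fixed-time stability criterion is used.
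\end{abstract}

\begin{IEEEkeywords}
Fixed-Time Stability, Disturbance Observer, Multivariable Super-Twisting Algorithm, Lyapunov Function.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{ind}, drag and unknown payloads exert forces on a quadrotor that a predictive controller has to estimate. Xu \emph{et al.} \cite{xu} estimate them with a vector version of the super-twisting differentiator \cite{levant}, augmented by linear and superlinear terms. Their main theorem states that, for suitable gains, the estimation error is fixed-time stable \cite{polyakov}. Thus the estimate becomes exact within a time that does not depend on the initial error.

Two lines of earlier work are closest to this result. The first uses Lyapunov functions of quadratic type. Moreno and Osorio \cite{mo08,mo12} introduced them for the scalar super-twisting algorithm, and Nagesh and Edwards \cite{ne} treated the vector algorithm with linear terms. These works prove finite-time convergence. Fixed-time scalar differentiators are analyzed in \cite{cmf,seeber}, and generalized vector algorithms in \cite{lm}. Those three analyses tie the second injection term to the first: in the scalar case, $\phi_2$ is a multiple of $\phi_1'\phi_1$. The observer of \cite{xu} never has this form, because its $\phi_1'\phi_1$ contains a square-root term and its $\phi_2$ does not.

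The second line uses homogeneity in the bi-limit \cite{apa,cm}, by which Moreno \cite{moreno} obtained scalar fixed-time differentiators of every order. A related construction for homogeneous vector systems, giving finite-time stability, appears in \cite{aldana}. The proof in \cite{xu} follows \cite{moreno}. It builds a Lyapunov function from the inverse of the first injection term and then invokes two results of \cite{cm}: a domination lemma to find the gain $L_1$, and a Lyapunov theorem for bi-limit homogeneous inclusions to obtain the decay rate.

\textbf{Motivations:} That route places the main estimates inside general theorems, and it leaves both the gain threshold and the constants in the time bound unevaluated. Yet the error system is a damped oscillator in a central force field, so an energy argument should suffice. This paper makes two contributions.
\begin{enumerate}
\item The theorem of \cite{xu} is proved, under its own hypotheses, by differentiating two explicit functions. Small and large errors are handled by the same inequality.
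\item The proof gives the explicit conditions \eqref{gains} on the gains and, under them, a closed-form convergence time valid in every dimension.
\end{enumerate}

The ingredients have precedents. The energy below is that of \cite{mo08,ne}, written for the present injection terms and with $2\db\|\bm e_1\|$ subtracted. Supplementing a nonstrict energy by a cross term is classical \cite{mm}, and auxiliary functions are used for fixed-time estimates in \cite{zep}. The integral of the reciprocal of the first injection term governs the convergence time in \cite{seeber}, as it does here. The simplification comes from combining the shifted energy with the quotient of the cross term by that energy.

Section II states the model and the objective. Section III contains the proof, Section IV gives two examples, and Section V concludes.

\section{Model and Objective Statement}
The translational dynamics of the quadrotor have the form
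\begin{equation}\label{plant}
\dot{\bm z}_1=\bm T+\bm f_d ,
\end{equation}
where $\bm z_1$ is the measured momentum, $\bm T$ is the known sum of weight and thrust, and $\bm f_d$ is the disturbance. In \cite{xu} these vectors lie in $\mathbb R^3$. Here they lie in $\mathbb R^N$, $N\ge1$, with the Euclidean norm.

\begin{Ass}\label{ass}
The disturbance $\bm f_d$ is continuously differentiable, and $\|\dot{\bm f}_d(t)\|\le\db$ for all $t\ge0$.
\end{Ass}

Write $\lceil\bm x\rfloor^\alpha=\|\bm x\|^{\alpha-1}\bm x$ for $\bm x\ne\bm0$, and $\lceil\bm0\rfloor^\alpha=\bm0$ for $\alpha>0$. With $\bm e_1=\bm z_1-\hat{\bm z}_1$, the observer of \cite{xu} is
\begin{equation}\label{obs}
\dot{\hat{\bm z}}_1=\hat{\bm f}_d+\bm T+L_1\bm\phi_1(\bm e_1),\qquad
\dot{\hat{\bm f}}_d=L_2\bm\phi_2(\bm e_1),
\end{equation}
where
\begin{align*}
\bm\phi_1(\bm x)&=k_1\lceil\bm x\rfloor^{1/2}+k_1'\bm x+k_1''\lceil\bm x\rfloor^{p},\\
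\bm\phi_2(\bm x)&=k_2\lceil\bm x\rfloor^{0}+k_2'\bm x+k_2''\lceil\bm x\rfloor^{2p-1}.
\end{align*}
All gains are positive, $0<d_\infty<1$, and $p=1/(1-d_\infty)>1$, so that $2p-1=(1+d_\infty)/(1-d_\infty)$. The errors $\bm x=\bm e_1$ and $\bm y=\bm f_d-\hat{\bm f}_d$ obey
\begin{equation}\label{err}
\dot{\bm x}=\bm y-L_1\bm\phi_1(\bm x),\qquad
\dot{\bm y}=-L_2\bm\phi_2(\bm x)+\dot{\bm f}_d .
\end{equation}
The variable $\bm e_2$ of \cite{xu} is $\bm y/L_1$.

Solutions are taken in the sense of Filippov. They are locally absolutely continuous and satisfy \eqref{err} almost everywhere, with $\lceil\bm0\rfloor^0$ read as the closed unit ball. Solutions exist locally and can be continued as long as they stay bounded \cite{filippov}. This is the only external result used.

The objective is to show that \eqref{err} is \emph{fixed-time stable}: the origin is Lyapunov stable, and there is one time $\overline T$ after which every solution is zero.

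\section{Fixed-Time Convergence of the Observer}
Throughout this section the outer gains satisfy
\begin{equation}\label{gains}
L_1\ge 2\sqrt{\db}\big/k_1,\qquad L_2>\db/k_2 .
\end{equation}

\subsection{Related Lemma}
For $r\ge0$ put
\begin{align*}
a(r)&=L_1\bigl(k_1r^{1/2}+k_1'r+k_1''r^p\bigr),\\
b(r)&=L_2\bigl(k_2+k_2'r+k_2''r^{2p-1}\bigr)-\db .
\end{align*}
Both functions are positive and increasing for $r>0$. Let $M$ be the largest, and $3\mu$ the smallest, of the positive numbers
\[
\frac{L_2k_2-\db}{(L_1k_1)^2},\qquad
\frac{L_2k_2'}{(L_1k_1')^2},\qquad
\frac{L_2k_2''}{(L_1k_1'')^2},
\]
and let
\[
\tau=\frac{2}{L_1k_1}+\frac{1}{(p-1)L_1k_1''}.
\]

\begin{Lem}
Under \eqref{gains}, for every $r>0$,
\begin{gather}
a'\ge\frac{a}{2r}\ge\frac{2\db}{a},\label{F1}\\
\mu a^2\le rb\le Ma^2,\label{F2}\\
\frac ra\le\int_0^\infty\frac{d\rho}{a(\rho)}\le\tau .\label{F3}
\end{gather}
\end{Lem}

\textbf{Proof:} Every exponent in $a$ is at least $1/2$, and $a^2\ge(L_1k_1)^2r\ge4\db r$. This gives \eqref{F1}. If $\Sigma$ is the sum of the squares of the three terms of $a$, then $\Sigma\le a^2\le3\Sigma$, while $3\mu\Sigma\le rb\le M\Sigma$ term by term. This gives \eqref{F2}. The first inequality in \eqref{F3} holds because $a$ increases. For the second, keep only the first term of $a$ on $(0,1)$ and only the last on $(1,\infty)$. \hfill$\blacksquare$

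\subsection{Main Theorem}
\begin{Thm}\label{main}
Let Assumption~\ref{ass} hold, and let $d_\infty\in(0,1)$ and $k_i,k_i',k_i''>0$, $i=1,2$, be arbitrary. For all positive $L_1,L_2$ satisfying \eqref{gains}, the error system \eqref{err} is fixed-time stable. For every initial error, $\hat{\bm z}_1=\bm z_1$ and $\hat{\bm f}_d=\bm f_d$ whenever
\begin{equation}\label{time}
t\ge\overline T:=\Bigl(17+\frac{4(1+3M)^{3/2}}{\mu}\Bigr)\tau .
\end{equation}
\end{Thm}

\textbf{Proof:} Let $r=\|\bm x\|$ and $\bm v=\bm y-L_1\bm\phi_1(\bm x)$, and write $a,b$ for $a(r),b(r)$. Consider the energy
\begin{equation}\label{V}
V=\tfrac12\|\bm y\|^2+\tfrac12\|\bm v\|^2+2\int_0^r b(\rho)\,d\rho .
\end{equation}
It is a continuous, positive definite and radially unbounded function of $(\bm x,\bm y)$. Since $a=\|\bm y-\bm v\|$,
\begin{equation}\label{size}
\|\bm y\|\le\sqrt{2V},\qquad a\le2\sqrt V .
\end{equation}
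Steps 1 and 2 concern times at which $\bm x\ne\bm0$. With $\bm n=\bm x/r$, system \eqref{err} then reads
\[
\dot{\bm x}=\bm v=\bm y-a\bm n,\qquad
\dot{\bm y}=-(b+\db)\bm n+\dot{\bm f}_d .
\]

\emph{Step 1: The energy.} We have $\dot{\bm v}=\dot{\bm y}-\bm J\bm v$, where
\[
\bm J=a'\bm n\bm n\tr+\frac ar(\bm I-\bm n\bm n\tr)\succeq\frac{2\db}{a}\bm I
\]
by \eqref{F1}. Put $\bm w=\bm y+\bm v=a\bm n+2\bm v$. Then $\bm n\tr\bm w=a+2\dot r$, so
\begin{align*}
\dot V&=\bm w\tr\dot{\bm y}-\bm v\tr\bm J\bm v+2b\dot r\\
&\le-ab+\db\Bigl(\|\bm w\|-\bm n\tr\bm w-\frac{2\|\bm v\|^2}{a}\Bigr).
\end{align*}
Since $4\|\bm v\|^2=\|\bm w\|^2-2a\bm n\tr\bm w+a^2$, the bracket equals $-(\|\bm w\|-a)^2/(2a)$. Together with \eqref{F2}, this gives
\begin{equation}\label{decay}
\dot V\le-ab\le-\mu a^3/r .
\end{equation}

\emph{Step 2: The quotient $S=\bm x\tr\bm y/V$.} By \eqref{size} and \eqref{F3}, $S$ is bounded:
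\begin{equation}\label{Sbound}
|S|\le\sqrt2\,r/\sqrt V\le2\sqrt2\,r/a\le2\sqrt2\,\tau .
\end{equation}
Because $a=\|\bm y-\bm v\|$ and $b$ increases,
\[
\bm v\tr\bm y=\tfrac12\bigl(\|\bm y\|^2+\|\bm v\|^2-a^2\bigr)\ge V-2rb-\tfrac12a^2 .
\]
Also $\bm x\tr\dot{\bm y}\ge-rb-2\db r\ge-rb-\tfrac12a^2$ by \eqref{F1}. Adding these and using \eqref{F2},
\[
\frac{d}{dt}(\bm x\tr\bm y)\ge V-c^2a^2,\qquad c=\sqrt{1+3M}.
\]
Now apply the arithmetic--geometric mean inequality $u^2\le\frac13+\frac23u^3$ to $u=ca/\sqrt V$, and then use $a^3\le r|\dot V|/\mu$ from \eqref{decay}:
\begin{align}
\dot S&\ge1-\frac{c^2a^2}{V}-\frac{|S|\,|\dot V|}{V}\notag\\
&\ge\frac23-\frac{\frac23c^3a^3+\sqrt2\,r|\dot V|}{V^{3/2}}
\ge\frac23-K\frac{r|\dot V|}{V^{3/2}},\label{Sdot}
\end{align}
where $K=\sqrt2+2c^3/(3\mu)$. By \eqref{size}, $r\le a^{-1}(2\sqrt V)$, where $a^{-1}$ is the inverse function of $a$. Since $\dot V\le0$, it follows from \eqref{Sdot} that
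\begin{equation}\label{clock}
\frac{d}{dt}\bigl(S-KG(V)\bigr)\ge\frac23,\quad
G(V):=\int_0^V\frac{a^{-1}(2\sqrt s)}{s^{3/2}}\,ds .
\end{equation}
The function $G$ is bounded too. Indeed, exchanging the order of integration gives
\begin{equation}\label{Gbound}
G(\infty)=\int_0^\infty\!\!\int_{a(\rho)^2/4}^\infty\frac{ds}{s^{3/2}}\,d\rho
=\int_0^\infty\frac{4\,d\rho}{a(\rho)}\le4\tau .
\end{equation}

\emph{Step 3: Integration.} Take a compact time interval on which $V>0$. The function $\bm x$ is $C^1$, because $\bm v$ is continuous. At a zero of $\bm x$ we have $\dot{\bm x}=\bm y\ne\bm0$, so the zeros are isolated and hence finite in number. Between them the solution is $C^1$. At them, $V$ and $S$ are continuous and $S=0$. Thus \eqref{Sbound} holds on the whole interval, and the inequalities $\dot V\le0$ and \eqref{clock} can be integrated over it.

In particular, $V$ is nonincreasing on every interval where it is positive. Being continuous and nonnegative, it is nonincreasing at all times. Hence solutions exist for all $t\ge0$, the origin is Lyapunov stable, and a solution that reaches the origin stays there.

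Finally, suppose that $V(t)>0$. Then $V>0$ on $[0,t]$. Integrating \eqref{clock} and using \eqref{Sbound} and \eqref{Gbound},
\[
\tfrac23\,t\le S(t)-S(0)+KG(V(0))\le4(\sqrt2+K)\tau .
\]
So $t\le(12\sqrt2+4c^3/\mu)\tau<\overline T$. Therefore $V(t)=0$ for all $t\ge\overline T$. \hfill$\blacksquare$

\begin{Rem}
Theorem 1 of \cite{xu} asserts that stabilizing gains exist with $L_2>\db/k_2$ and with $L_1$ above a threshold, which is defined there as an unevaluated maximum. Theorem~\ref{main} covers every such $L_2$ and the whole half-line $L_1\ge2\sqrt{\db}/k_1$. It therefore supplies gains above any finite threshold and implies that assertion. No comparison of the two thresholds is needed or claimed. The bound on $\|\bm f_d\|$ assumed in \cite{xu} is not used. If the powers $\lceil\cdot\rfloor^\alpha$ are implemented componentwise, the case $N=1$ applies to each coordinate.
\end{Rem}

\section{Examples}
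The following examples illustrate \eqref{gains} and play no part in the proof.

\subsection{The Published Tuning}
The simulations and flights in \cite{xu} use $k_i=2$, $k_i'=0.6$, $k_i''=3$, $d_\infty=1/3$ and $L_1=L_2=1$. These gains satisfy \eqref{gains} whenever $\db\le1$. The sinusoidal force injected in the simulations has $\|\dot{\bm f}_d\|=\pi/15$ once it is switched on, so Theorem~\ref{main} certifies the tuning for this force. Here $M=\tau=5/3$ and $\mu=1/9$, which gives $\overline T\approx910$~s. The run reported in \cite{xu} converges in about $0.94$~s. The bound \eqref{time} is thus a guarantee for all initial errors and should not be read as a prediction of a typical transient.

\subsection{A Lower Bound on the First Gain}
Let $N\ge2$ and $(L_1k_1)^2<2\db$, and set $\sigma=\db-(L_1k_1)^2/2>0$. Identify a plane in $\mathbb R^N$ with $\mathbb C$. For fixed $r>0$ and $\omega=\sqrt{\sigma/r}$, the periodic functions
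\[
\bm x=re^{i\omega t},\qquad \bm y=(a+i\omega r)e^{i\omega t}
\]
solve \eqref{err} for a bounded disturbance with
\[
\dot{\bm f}_d=(b+\db-\sigma+i\omega a)e^{i\omega t}.
\]
As $r\downarrow0$ and $L_2\downarrow\db/k_2$,
\[
\|\dot{\bm f}_d\|^2\to(\db-\sigma)^2+(L_1k_1)^2\sigma=\db^{\,2}-\sigma^2<\db^{\,2}.
\]
So for some $L_2>\db/k_2$, a disturbance satisfying Assumption~\ref{ass} prevents convergence. Hence, for $N\ge2$, the constant $2$ in \eqref{gains} cannot be replaced by any number below $\sqrt2$.

\section{Conclusion}
For disturbances with $\|\dot{\bm f}_d\|\le\db$, the observer of \cite{xu} is fixed-time stable whenever $L_1k_1\ge2\sqrt{\db}$ and $L_2k_2>\db$. The proof rests on two facts: the energy $V$ never increases, and the bounded quantity $S-KG(V)$ grows at rate at least $2/3$ until $V$ vanishes. The best constant in the condition on $L_1$ and a tight convergence time are not determined here.

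\end{document}
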